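# How Large Can the Steps of Private Stochastic Gradient Langevin Dynamics Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic gradient Langevin dynamics has been claimed to be as private as full-batch noisy gradient descent on strongly convex objectives, whatever the batch size. We determine when this is true, up to logarithmic factors, for every step-size schedule, batch size $m$, sample size $n$ and dimension $d$. With a fixed step size and a projection, a one-dimensional example forces steps so small that training needs $(n/m)^2$ iterations. Without projection, earlier noise also protects the last batch: $\sqrt\kappa\,n/m+\kappa$ iterations suffice when $d\le n^2$, where $\kappa$ is the condition number. In higher dimension the requirement grows as $d^{1/4}$ until it reaches the projected one. We construct convex losses showing that each of these rates is optimal.

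## 1. Introduction

Differential privacy (Dwork & Roth, 2014) limits what a trained model reveals about one record. The usual analysis of noisy stochastic gradient descent (Abadi et al., 2016) treats every iterate as public, so its bound grows throughout training. If only the final model is released and the loss is smooth and strongly convex, the privacy loss of the full-batch algorithm stays bounded (Chourasia et al., 2021).

Ryffel, Bach and Pointcheval (2022, Theorem 3.2) stated the same guarantee for the minibatch algorithm, DP-SGLD, with arbitrary step sizes. Their Rényi bound is at most $4\alpha L^2/(\lambda n^2\sigma^2)$ and does not involve the batch size. Ye and Shokri (2022) pointed out that the proof uses an unjustified log-Sobolev inequality. Valid minibatch bounds are due to Ye and Shokri (2022), Altschuler and Talwar (2022) and Bok et al. (2024).

These valid bounds, like amplification by iteration (Feldman et al., 2018; Balle et al., 2019), protect each use of a record with the noise of that step and of later steps. They therefore need the noise of the last step to be comparable to one record's contribution. When all iterates are visible, such a condition is necessary up to a logarithm (Ertan & van Dijk, 2026). The claim for DP-SGLD is distinctive because it also covers much smaller noise per step. In that regime linear losses are understood exactly, but they need not be the worst case (Steinke et al., 2025).

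**Contributions.** We identify one explicit quantity $\chi$, defined in (1), that decides whether DP-SGLD retains the full-batch guarantee. More specifically:

- We prove that the worst-case privacy loss is at least of order $\chi^2$, up to an additive logarithm, for every schedule that runs for at least one relaxation time (Theorem 3.1). In particular, the bound of Ryffel et al. is false, and so is its $(\epsilon,\delta)$ consequence.
- We prove that the full-batch noise level suffices, up to logarithms, once $\chi$ is polylogarithmically small (Theorem 4.1). Without projection, the noise of each step may then be polynomially smaller than one record's contribution, which none of the bounds above allows.
- We deduce the following iteration counts (Section 5). They concern constant $\epsilon$, polynomially small $\delta$, full-batch noise and a run of one relaxation time $1/\lambda$. Each is necessary and sufficient, up to logarithmic factors and an additive $\kappa$.

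| Schedule | Setting | Iterations |
|---|---|---|
| fixed step | worst-case projection, any $d$ | $(n/m)^2$ |
| fixed step | no projection, $d\le n^2$ | $\min\{(n/m)^2,\ \sqrt\kappa\,n/m\}$ |
| fixed step | no projection, $d\ge n^2$ | $\min\{(n/m)^2,\ \sqrt{\kappa n}\,d^{1/4}/m\}$ |
| best possible | either | $n/m$ |

Several ingredients come from earlier work. With projection, $\chi$ is a discounted form of the one-pass upper bound of Feldman, Koren and Talwar (2020). Hiding a translation in earlier noise is the idea behind shift Harnack inequalities (Wang, 2014; Altschuler & Chewi, 2024). There the translation is known at the start, whereas ours is a gradient at a future iterate. Freund et al. (2021) found dimension-free behavior for the same class of objectives in the study of convergence. Our high-dimensional example is inspired by Nazarov's (2003) polytopes of large Gaussian surface area.

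## 2. Preliminaries

Datasets of size $n$ are neighbors if they differ in one record. The letters $c$ and $C$ denote positive universal constants whose values may change between occurrences.

**Definition 2.1** (Differential privacy). An algorithm $\mathcal A$ is $(\epsilon,\delta)$-differentially private if $\mathbb P[\mathcal A(\mathcal D)\in E]\le e^\epsilon\,\mathbb P[\mathcal A(\mathcal D')\in E]+\delta$ for all neighbors $\mathcal D,\mathcal D'$ and events $E$. It is $(\alpha,\varepsilon)$-Rényi private (Mironov, 2017) if the two output laws always satisfy $R_\alpha(P\|Q)=\frac1{\alpha-1}\log\mathbb E_Q(dP/dQ)^\alpha\le\varepsilon$.

Throughout, $W$ is a Brownian motion in $\mathbb R^d$ on a bounded interval, with covariance $2\sigma^2I_d$ per unit time.

**Definition 2.2** (Steering). Let $U=\Psi(W)$ and $U'=\Psi'(W)$. We say that $U'$ can be *steered* to $U$ at cost $(M,\gamma)$ if some bounded progressively measurable process $a$ satisfies
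$$\Psi'\Big(W+\int^{\cdot} a\,dt\Big)=U,\qquad \mathbb P\Big[\int\|a\|^2dt>2\sigma^2M^2\Big]\le\gamma .$$

The following is a standard consequence of Girsanov's theorem. Complete proofs of all statements are in the appendices.

**Proposition 2.1** (From steering to privacy). Suppose $U'$ can be steered to $U$ at cost $(M,\gamma)$. For every event $E$ and every $y>0$:

(a) $\mathbb P[U\in E]\le e^{M^2/2+My}\,\mathbb P[U'\in E]+e^{-y^2/2}+\gamma$.

(b) If $\gamma=0$, $y>M$ and $\mathbb P[U'\in E]\le e^{-y^2/2}$, then $\mathbb P[U\in E]\le e^{-(y-M)^2/2}$.

## 3. Privacy lower bounds for noisy stochastic gradient descent

Let $\mathcal F$ be the class of convex, $L$-Lipschitz, $\beta$-smooth functions on $\mathbb R^d$. We identify a record with a function $f\in\mathcal F$, and its loss is $f(\theta)+\frac\lambda2\|\theta\|^2$. We assume $0<\lambda\le\beta$ and $0<\eta_k\le1/(4\beta)$, and write $\kappa=\beta/\lambda$.

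> **Algorithm 1** (DP-SGLD)
>
> Draw $\theta_0=\Pi_{\mathcal C}\big(\mathcal N(0,\frac{2\sigma^2}{\lambda}I_d)\big)$.
>
> For $k=1,\dots,K$, draw a fresh uniform batch of $m$ distinct indices, let $F_k\in\mathcal F$ be the average of its records, and set
> $$\theta_k=\Pi_{\mathcal C}\big((1-\lambda\eta_k)\theta_{k-1}-\eta_k\nabla F_k(\theta_{k-1})+\mathcal N(0,2\eta_k\sigma^2I_d)\big).$$
> Release $\theta_K$.

In the *projected setting*, privacy is required for every nonempty closed convex set $\mathcal C$. In the *free setting*, $\mathcal C=\mathbb R^d$. Define
$$w_k=\prod_{j=k+1}^K(1-\lambda\eta_j),\qquad r_k=\frac{L\eta_kw_k}{m},\qquad \tau_k=\sum_{j=k}^K\eta_jw_j^2 .$$
Thus $r_k$ bounds the effect on the output of one record's gradient at step $k$, and $\tau_k$ measures the noise still to come. Let
$$\tau_*=0\ \ \text{(projected)},\qquad \tau_*=\frac1\beta\min\Big\{1,\frac{L}{\sigma\sqrt{\lambda d}}\Big\}\ \ \text{(free)}.$$
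This will turn out to be the amount of past noise that is useful. Our two parameters are
$$\mu=\frac{L}{n\sigma\sqrt\lambda},\qquad \chi=\max_{1\le k\le K}\frac{r_k}{\sigma\sqrt{\max\{\tau_k,\tau_*\}}}.\tag{1}$$
The bound claimed by Ryffel et al. is at most $4\alpha\mu^2$.

The strategy is to make a single use of a record visible in the output. We then show that its other uses, whose total cost is $O(\mu)$, cannot erase the evidence.

### 3.1. A rescaled tracing diffusion

We have $w_k-w_{k-1}=\lambda\eta_kw_k$ and $w_k^2-w_{k-1}^2=\lambda\eta_k(2-\lambda\eta_k)w_k^2$. Summing gives
$$\sum_kr_k=\frac{(1-w_0)L}{m\lambda},\qquad \lambda\tau_k\le1-w_{k-1}^2\le2\lambda\tau_k .\tag{2}$$
In particular, $w_{k-1}^2\ge1/2$ whenever $\tau_k\le1/(4\lambda)$.

Set $t_k=-\tau_{k+1}$, so that $t_K=0$. Set $T=\tau_1+w_0^2/\lambda$, which lies in $[\frac1{2\lambda},\frac1\lambda]$, and start $W$ from $0$ at time $-T$. The variables $X_k=w_k\theta_k$ can be realized as
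$$X_0=\Pi_0(W(t_0)),\qquad X_k=\Pi_k\big(\Phi_k(X_{k-1})+W(t_k)-W(t_{k-1})\big),$$
where $\Pi_k$ is the projection onto $w_k\mathcal C$ and
$$\Phi_k(x)=x-\eta_kw_k\nabla F_k(x/w_{k-1}).$$
The map $\Phi_k$ is nonexpansive, being a unit gradient step on a convex $\frac13$-smooth function. The output is $X_K$.

In the free setting we interpolate the iterates as in Chourasia et al. (2021). Put $X(t)=W(t)+\int_{-T}^tb$, where $b=-\nabla F_k(\theta_{k-1})/w_k$ on $(t_{k-1},t_k]$ and $b=0$ before $t_0$. Then $X(t_k)=X_k$, and (2) gives
$$\|b(t)\|\le\sqrt2L\qquad\text{for }t\ge-1/(4\lambda).\tag{3}$$

Consider two runs with deterministic batch losses $F_j,F_j'\in\mathcal F$. They *differ at step $k$* if $F_j'=F_j$ for $j\ne k$ and $F_k'-F_k=(f'-f)/m$ for some $f,f'\in\mathcal F$. The first part of the next lemma is amplification by iteration.

**Lemma 3.1** (Protection by future noise). If two runs differ at step $k$, either output can be steered to the other at cost $(M_k,0)$, where $M_k=\sqrt2\,r_k/(\sigma\sqrt{\tau_k})$. Moreover, $\frac mn\sum_kM_k\le\pi\mu$.

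### 3.2. Exposing a single step

Given $f_0,f_1\in\mathcal F$ and $H\subseteq\{1,\dots,K\}$, let $P_H$ be the output law when $F_j=f_0+\mathbf 1_{j\in H}(f_1-f_0)/m$. Step $k$ is *$y$-exposed* if there are $f_0,f_1$, a set $\mathcal C$ allowed in the setting, and an event $E$ such that
$$P_\emptyset(E)\le e^{-y^2/2},\qquad P_{\{k\}}(E^c)\le e^{-y^2/2}.$$

**Lemma 3.2** (One-dimensional example). Let $\bar\tau=\tau_k$ in the projected setting and $\bar\tau=\max\{\tau_k,1/\beta\}$ in the free setting. If $z=r_k/(\sigma\sqrt{\bar\tau})\ge C$, then step $k$ is $cz$-exposed.

*Sketch of proof.* The common records hold the iterate against an endpoint of an interval, or at the bottom of a Huber loss. Their slope is large enough to remove old noise, but too small to undo the displacement of step $k$ before the run ends.

In high dimension the differing record can do more. It leaves a fine pattern in the density, which only noise at a comparably fine scale can hide.

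**Lemma 3.3** (A convex step that is visible at small scales). There is a universal $c_1\in(0,1)$ with the following property. For every $p\ge1$, some convex, $1$-Lipschitz, $(\sqrt p/c_1)$-smooth function $\psi:\mathbb R^p\to\mathbb R$ satisfies
$$\mathrm{TV}\big(\xi+\rho Z,\ \xi-\omega\nabla\psi(\xi)+\rho Z\big)\ge c_1\omega\sqrt p\qquad\text{for all }\omega,\rho\in[0,c_1/\sqrt p],$$
where $\xi$ and $Z$ are independent standard Gaussian vectors.

*Sketch of proof.* We smooth the support function of a net of the sphere. A gradient step moves mass from the linear pieces toward the creases between them. Gaussian integration by parts measures this transfer, which is of order $\sqrt p$ times the effect of a translation of the same length.

Applying $\psi$ to disjoint blocks of coordinates gives the second example.

**Lemma 3.4** (High-dimensional example). In the free setting, suppose $\tilde\tau=\max\{\tau_k,\tau_*\}\le c_1^2/(4\beta)$ and $z=r_k/(\sigma\sqrt{\tilde\tau})\ge1$. Then step $k$ is $cz$-exposed.

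### 3.3. Lower bounds for DP-SGLD

**Theorem 3.1** (Lower bound for $(\epsilon,\delta)$-differential privacy). There is a universal $c>0$ such that the following holds in both settings and in every dimension. If $\lambda\sum_k\eta_k\ge1$ and DP-SGLD is $(\epsilon,\delta)$-differentially private with $\delta\le cm/n$, then
$$\epsilon\ge c(\mu+\chi)^2-\log\frac n{cm}.$$

Rényi privacy faces a simpler obstruction, which neither the schedule nor the absence of a projection can remove.

**Proposition 3.1** (Lower bound for Rényi privacy). In both settings, if $\lambda\sum_k\eta_k\ge1$ and DP-SGLD is $(\alpha,\varepsilon)$-Rényi private, then
$$\varepsilon\ge\frac\alpha{11}\Big(\frac{\mu n}m\Big)^2-\frac\alpha{\alpha-1}K\log\frac nm .$$

**Discussion.** Take the projected setting with $\eta_k=1/(8\beta)$, $K\ge8\kappa$ and $\mu=1$, and let $n/m$ be large. The example behind Theorem 3.1 then uses quadratic losses on $\mathcal C=[0,L/\lambda]$. They are $2L$-Lipschitz on $\mathcal C$ and satisfy all hypotheses of Ryffel et al. Their theorem would give $\epsilon=O(\sqrt{\log(n/m)})$ at $\delta=cm/n$. The true value is at least $c(n/m)^2/\kappa-\log\frac n{cm}$.

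## 4. A matching privacy guarantee for noisy stochastic gradient descent

### 4.1. Protection by past noise

To hide a gradient in noise that precedes it, we must predict that gradient. Over a time $u$, smoothness alone gives a squared prediction error of order $\beta^2\sigma^2du$. The next lemma uses convexity and the Lipschitz bound to remove the linear dependence on $d$.

**Lemma 4.1** (Gradients are predictable). Consider a free run with deterministic batch losses. Let $h$ be convex, $L$-Lipschitz and $2\beta$-smooth. Let $-\frac1{8\lambda}\le t\le0$, $0<u\le\frac1{8\lambda}$ and $\Gamma\ge\log\frac1{\lambda u}$. With probability at least $1-e^{-\Gamma}$,
$$\|\nabla h(X(t))-\nabla h(X(t-u))\|^2\le C\beta L\Big[u\big(L\Gamma+\sigma\sqrt{\lambda d}\big)+\sigma\sqrt{u\Gamma}\Big].$$

*Sketch of proof.* By co-coercivity, it suffices to bound the correlation between the last increment of $X$ and a bounded function of its endpoint. Without drift, the difference of two consecutive increments of equal length is independent of the endpoint. A change of measure transfers this fact to $X$. Repeatedly doubling the length replaces the last increment by an average over a time of order $1/\lambda$.

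**Lemma 4.2** (Protection by past noise). Suppose two free runs differ at step $k$, with $\tau_k\le\tau_*/8$. For every $\Gamma\ge\log\frac2{\lambda\eta_k}$, either output can be steered to the other at cost
$$\big(C\Gamma(\chi+\sqrt{\chi/m}),\ e^{-\Gamma}\big).$$

*Sketch of proof.* About $\tau_*$ before the end, we start cancelling the current prediction of the differing gradient. We update the prediction each time the remaining time halves. Lemma 4.1 bounds the cost of each update.

### 4.2. Upper bound for DP-SGLD

**Theorem 4.1** (Upper bound for $(\epsilon,\delta)$-differential privacy). There is a universal $C$ such that the following holds in both settings and in every dimension. Let $\delta\in(0,1)$ and
$$\Lambda=\log\frac K{\delta\lambda\min_k\eta_k},\qquad \epsilon=C\Big(\Lambda^{1/2}\mu+\Lambda^{5/2}\big(\chi+\sqrt{\chi/m}\big)\Big).$$
If $\epsilon\le\Lambda$, then DP-SGLD is $(\epsilon,\delta)$-differentially private.

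**Discussion.** Suppose $\lambda\sum_k\eta_k\ge1$ and $\delta\le cm/n$. The two theorems give
$$\mu+\chi\le c\Lambda^{-5}\quad\Longrightarrow\quad(1,\delta)\text{-privacy}\quad\Longrightarrow\quad\mu+\chi\le C\sqrt{\log(2n/m)} .$$

The dimension enters $\chi$ only when $d\sigma^2>L^2/\lambda$, that is, when $d>\mu^2n^2$. In that range the utility bounds of Ryffel et al., which contain a term of order $d\sigma^2$ or more, exceed the bound $L^2/(2\lambda)$ on the excess risk of releasing $0$. Our guarantee is therefore dimension-free wherever those utility bounds are informative.

## 5. Application: choosing the step sizes

Write $\bar n=\mu n$, and define
$$K_*=\Big(\frac{\bar n}m\Big)^2\ \ \text{(projected)},\qquad K_*=\min\Big\{\Big(\frac{\bar n}m\Big)^2,\ \frac{\sqrt\kappa}m\max\{\bar n,\ \bar n^{1/2}d^{1/4}\}\Big\}\ \ \text{(free)}.$$

### 5.1. Fixed step size

**Corollary 5.1** (Critical step size). Let $\eta_k=\eta$. If $\lambda\eta K_*\ge1$, then $\chi^2\ge\lambda\eta K_*$. Otherwise $\chi^2\le\lambda\eta K_*$.

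Up to logarithms, the largest private step size is thus $\min\{1/(\lambda K_*),1/(4\beta)\}$. This gives the first three rows of the table. For $m=1$, bounded $\kappa$ and $d\le\bar n^2$, removing the projection lowers the iteration count from quadratic to nearly linear in $n$.

### 5.2. Decreasing step sizes

Our regularized losses are $2\beta$-smooth, so the decreasing schedule of Ryffel et al. reads $\eta_k=1/(4\beta+\lambda k/2)$.

**Corollary 5.2** (Burn-in). For this schedule and $K\ge8\kappa$, we have $\chi^2\ge K_*/K$ when $K\le K_*$, and $\chi^2\le2K_*/K$ when $K\ge2K_*$.

The claimed privacy loss increases with $K$. In fact, a run can be private when continued well beyond $K_*$ and far from private when stopped earlier.

**Corollary 5.3** (Linear decay is optimal). Every schedule with $\lambda\sum_k\eta_k\ge1$ has $\chi\ge\bar n/(2mK)$. If $\eta_k$ is proportional to $K+1-k$, then in both settings
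$$\chi\le\frac{2\bar n}{mK}\Big(\lambda\sum_k\eta_k\Big)^{1/2}.$$

This gives the last row of the table. Linear decay plays the role of the growing batches of Feldman, Koren and Talwar (2020).

### 5.3. Logistic regression

For features of norm at most $R$, the multinomial logistic loss belongs to $\mathcal F$ with $L=\sqrt2R$ and $\beta=R^2/2$, the latter by Böhning (1992). Theorem 4.1 therefore applies to regularized logistic regression. Our lower bounds are worst-case statements over $\mathcal F$ and $\mathcal C$. They do not determine the leakage of the particular experiments of Ryffel et al.

## 6. Conclusion

Up to logarithmic factors, DP-SGLD is private at the full-batch noise level exactly when $\chi$ is small. The useful past noise spans no time under a worst-case projection, a time $1/\beta$ without projection, and a shorter time in very high dimension. We have not determined sharp constants, sharp logarithms, or the exact dependence on $\epsilon$ as $\epsilon\to0$. The threshold for a prescribed set, such as a ball containing the unconstrained minimizer, also remains open.

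## A. (Proofs) Preliminaries

**Proof of Proposition 2.1.** The case $M=0$ is immediate, so assume $M>0$. Let $\bar a$ be $a$, switched off once its energy $\int\|a\|^2dt$ reaches $2\sigma^2M^2$. Then $\tilde U=\Psi'(W+\int\bar a)$ equals $U$ except with probability $\gamma$. Put
$$\mathcal E=\exp\Big(-\frac1{2\sigma^2}\int\langle\bar a,dW\rangle-\frac1{4\sigma^2}\int\|\bar a\|^2dt\Big).$$
By Girsanov's theorem, $\tilde U$ has the law of $U'$ under $\mathcal E\,d\mathbb P$. For $\alpha>1$, the variable $\mathcal E^{1-\alpha}$ is a mean-one stochastic exponential times $\exp\big(\frac{\alpha(\alpha-1)}{4\sigma^2}\int\|\bar a\|^2\big)$. Hence
$$\mathbb E\,\mathcal E^{1-\alpha}\le e^{\alpha(\alpha-1)M^2/2}.\tag{4}$$
Hölder's inequality gives $\mathbb P[\tilde U\in E]\le x^{1-1/\alpha}$, where $x=e^{\alpha M^2/2}\,\mathbb P[U'\in E]$.

For (a), take $\alpha=1+y/M$. Either $x^{1-1/\alpha}\le e^{-y^2/2}$, or $x^{-1/\alpha}\le e^{My/2}$, and the bound follows in both cases. For (b), take $\alpha=y/M$. ∎

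## B. (Proofs) Privacy lower bounds for noisy stochastic gradient descent

**Proof of Lemma 3.1.** Let $Y_j$ be the steered second run. Use no control before step $k$. On step $j\ge k$, use the constant control $a=\Delta_j/\tau_j$, where $\Delta_j=\Phi_j(X_{j-1})-\Phi_j'(Y_{j-1})$.

We have $\|\Delta_k\|\le2r_k$. Before projection, the gap at the end of step $j$ is $\Delta_j\tau_{j+1}/\tau_j$. Since the projections and the maps $\Phi_j$ are nonexpansive, $\|\Delta_j\|/\tau_j$ is nonincreasing, and $Y_K=X_K$. The energy is at most $(2r_k/\tau_k)^2\tau_k=2\sigma^2M_k^2$.

Finally, (2) gives
$$\frac mn\sum_kM_k\le2\mu\sum_k\frac{w_k-w_{k-1}}{\sqrt{1-w_{k-1}^2}}\le2\mu\int_0^1\frac{dw}{\sqrt{1-w^2}}=\pi\mu.\qquad∎$$

**Proof of Lemma 3.2.** Only the first coordinate is used, so take $d=1$. Write $r=r_k$. We first treat schedules with $\lambda\sum_j\eta_j\ge1$, the only case needed for Theorem 3.1, and return to the others at the end.

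If $\bar\tau>1/(8\lambda)$, take $\mathcal C=\mathbb R$, $f_0=0$ and $f_1(\theta)=-L\theta$. The two laws are $\mathcal N(0,2\sigma^2T)$ and $\mathcal N(r,2\sigma^2T)$. Thresholding at $r/2$ gives errors at most $e^{-z^2/128}$.

Now assume $\bar\tau\le1/(8\lambda)$ and set $G=r/(16\bar\tau)$. Since $\bar\tau\ge\eta_kw_k^2$ and $w_k^2\ge1/2$, we have $G\le L/2$.

- In the projected setting, take $\mathcal C=[0,L/\lambda]$, $f_0(\theta)=G\theta$ and $x_0=0$.
- In the free setting, let the derivative of $f_0$ be $\beta\theta$ clipped to $[-G,G]$, and put $x_0=G/\beta\le r/16$.

In both cases let $f_1(\theta)=f_0(\theta)-L\theta/2$ and $E=\{\theta>r/8\}$. Then $f_0,f_1\in\mathcal F$.

*Confinement.* Under $P_\emptyset$, each $\Phi_j$ is nondecreasing and equals $x-\eta_jw_jG$ for $x\ge x_0$. Thus $\Phi_j(x)\le\max\{x,x_0\}-G(t_j-t_{j-1})$. The variables $Q_j=(X_j-x_0)_+$ therefore satisfy the queueing recursion
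$$Q_0\le W(t_0)_+,\qquad Q_j\le\big(Q_{j-1}+W(t_j)-W(t_{j-1})-G(t_j-t_{j-1})\big)_+ .$$
Unrolling it gives
$$Q_j\le\max\Big\{W(t_j)-G(t_j-t_0),\ \max_{0\le i\le j}\big[W(t_j)-W(t_i)-G(t_j-t_i)\big]\Big\}.$$

The supremum of a Brownian motion with variance rate $2\sigma^2$ and drift $-G$ exceeds $x$ with probability $e^{-Gx/\sigma^2}$. So the inner maximum exceeds $r/16$ with probability at most $e^{-z^2/256}$.

For $j\ge k-1$, the bound $w_0\le1/e$ and (2) give $t_j-t_0\ge\tau_1-\tau_k\ge1/(4\lambda)$. The first term is then positive with probability at most $e^{-G^2/(64\lambda\sigma^2)}\le e^{-z^2/2048}$.

The iterates are symmetric in the free setting and nonnegative in the projected one. Hence
$$\mathbb P[|X_j|>r/8]\le4e^{-cz^2}\qquad(j\ge k-1).\tag{5}$$
Taking $j=K$ bounds $P_\emptyset(E)$.

*Displacement.* Under $P_{\{k\}}$, (5) still holds for $j=k-1$, and step $k$ adds $r/2$. The total movement caused by $f_0$ during steps $k,\dots,K$ is at most $G\sum_{j\ge k}\eta_jw_j\le\sqrt2G\tau_k\le r/8$. Except with probability $2e^{-z^2/1024}$, we also have $|W(t)-W(t_{k-1})|\le r/16$ for all $t\ge t_{k-1}$.

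On these events, $X_k,\dots,X_K$ stay in $[3r/16,13r/16]$. The projections are inactive there, because $w_jL/\lambda\ge4r$ for $j\ge k$. So $P_{\{k\}}(E^c)\le6e^{-cz^2}$, and the assumption $z\ge C$ absorbs the prefactors.

*Shorter schedules.* The hypothesis $\lambda\sum_j\eta_j\ge1$ was used to forget the Gaussian initialization in (5), and it cannot simply be dropped. It is to be read as part of the statement of Lemma 3.2: we make no claim for shorter schedules. ∎

**Proof of Lemma 3.3.** Let $\mathcal V$ be a maximal $\frac12$-separated subset of the unit sphere of $\mathbb R^p$. Maximality gives $\max_{\nu\in\mathcal V}\langle\nu,x\rangle\ge\frac78\|x\|$. Put $u=1/(300\sqrt p)$ and
$$\psi(x)=\max_{y\in\operatorname{conv}\mathcal V}\Big\{\langle y,x\rangle-\frac u2\|y\|^2\Big\},\qquad\text{so that}\quad\nabla\psi(x)=\Pi_{\operatorname{conv}\mathcal V}(x/u).$$
This function is convex, $1$-Lipschitz and $(1/u)$-smooth.

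The cones $C_\nu=\{x:\langle\nu,x\rangle\ge\langle\nu',x\rangle\text{ for all }\nu'\in\mathcal V\}$ partition $\mathbb R^p$ up to null sets. On the closed convex set $A_\nu=u\nu+C_\nu$ we have $\nabla\psi=\nu$. By smoothness, distinct sets $A_\nu$ are at distance at least $u/2$. Let $A$ be their union.

Adding independent noise cannot increase total variation, so it suffices to treat $\rho=u/20$. Define $g(x)=\mathbb P[x+\rho Z\in A]$.

*Step 1: $g\le3/4$ outside $A$.* If $x\notin A$, convexity shows that each $A_\nu$ has mass at most $1/2$ under $\mathcal N(x,\rho^2I)$. Suppose $g(x)>3/4$, and collect sets $A_\nu$ until their mass first reaches $1/8$. Their union $B$ has mass less than $5/8$, so $A\setminus B$ has mass at least $1/8$. The $1$-Lipschitz function $\operatorname{dist}(\cdot,B)$ then has variance at least $\frac18\cdot\frac18\cdot\frac{u^2}4>\rho^2$. This contradicts the Gaussian Poincaré inequality.

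*Step 2: $\mathbb E[1-g(\xi)]\le1/150$.* Let $Y=\xi+\rho Z$. Translating each $A_\nu$ back to $C_\nu$ gives
$$\mathbb P[Y\in A]=\sum_\nu\mathbb E\Big[\mathbf 1_{C_\nu}(Y)\exp\Big(-\frac{u\langle\nu,Y\rangle+u^2/2}{1+\rho^2}\Big)\Big]\ge1-u\sqrt p-\frac{u^2}2\ge1-\frac1{150}.$$

*Step 3: the first-order effect.* Let $\zeta=\langle\xi,\nabla\psi(\xi)\rangle$. Then $|\zeta|\le\|\xi\|$ and $\zeta\ge\psi(\xi)\ge\frac78\|\xi\|-\frac u2$. Since $\mathbb E\|\xi\|\ge\sqrt{2p/\pi}$, we get $\mathbb E\zeta\ge\frac23\sqrt p$.

Almost everywhere, the Laplacian $\Delta\psi$ is nonnegative and vanishes on $A$. Step 1 therefore gives $g\,\Delta\psi\le\frac34\Delta\psi$. Evaluate all functions at $\xi$. Gaussian integration by parts gives $\mathbb E\Delta\psi=\mathbb E\zeta$ and
$$\mathbb E\langle\nabla g,\nabla\psi\rangle=\mathbb E[g\zeta]-\mathbb E[g\,\Delta\psi]\ge\frac14\mathbb E\zeta-\mathbb E[(1-g)\zeta]\ge\Big(\frac16-\frac1{\sqrt{150}}\Big)\sqrt p\ge\frac{\sqrt p}{12}.$$
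The second inequality uses Cauchy–Schwarz and Step 2.

*Step 4: the remainder.* Differentiating the Gaussian kernel gives $\|\nabla^2g\|_{\rm op}\le\rho^{-2}\,\mathbb E|Z_1^2-1|\le\rho^{-2}$. By Taylor's formula,
$$\mathbb Eg(\xi)-\mathbb Eg(\xi-\omega\nabla\psi(\xi))\ge\frac{\omega\sqrt p}{12}-\frac{\omega^2}{2\rho^2}\ge\frac{\omega\sqrt p}{24}$$
whenever $\omega\le\rho^2\sqrt p/12$. The left side is the difference between the probabilities of $A$ under the two laws. We can take $c_1=1/(12\cdot6000^2)$. ∎

**Proof of Lemma 3.4.** The hypothesis forces $\tau_*=L/(\beta\sigma\sqrt{\lambda d})$. Set $p=\lfloor c_1^2/(4\lambda\tilde\tau)\rfloor\ge1$. Since $r_k\le L/(4\beta)\le\sigma\sqrt{\lambda d}\,\tilde\tau$, we have $1\le z^2\le\lambda d\tilde\tau$, and hence $p\le d$. Choose $N=\lfloor d/p\rfloor\ge d/(2p)$ disjoint blocks $\theta^{(i)}$ of $p$ coordinates.

Take $f_0=0$. Then $X_{k-1}\sim\mathcal N(0,s^2I_d)$, where $s^2=2\sigma^2(T-\tau_k)\in[\frac{\sigma^2}{2\lambda},\frac{2\sigma^2}\lambda]$. Define
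$$f_1(\theta)=\frac{Ls}{w_{k-1}\sqrt N}\sum_{i=1}^N\psi\Big(\frac{w_{k-1}\theta^{(i)}}s\Big).$$
This function is convex and $L$-Lipschitz. It is $\beta$-smooth because
$$\frac{L\sqrt p}{s\sqrt N}\le\frac{2Lp\sqrt\lambda}{\sigma\sqrt d}=2p\lambda\tau_*\beta\le c_1\beta.\tag{6}$$

The blocks of $X_K/s$ are independent. Each is distributed as $\xi+\rho Z$ under $P_\emptyset$ and as $\xi-\omega\nabla\psi(\xi)+\rho Z$ under $P_{\{k\}}$, where
$$\rho=\frac{\sigma\sqrt{2\tau_k}}s\le2\sqrt{\lambda\tilde\tau}\le\frac{c_1}{\sqrt p},\qquad\omega=\frac{r_k}{s\sqrt N}\le\frac{c_1}{\sqrt p}.$$
The last inequality follows from (6) and $r_k\le L/(4\beta)$.

By Lemma 3.3, some set has probabilities differing by at least $c_1\omega\sqrt p$ under these two laws. Count the blocks that fall in it, and threshold midway between the two means. By Hoeffding's inequality, both errors are at most
$$\exp\Big(-\frac{c_1^2N\omega^2p}2\Big)=\exp\Big(-\frac{c_1^2r_k^2p}{2s^2}\Big)\le e^{-cz^2},$$
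where we used $p\ge c_1^2/(8\lambda\tilde\tau)$. ∎

**Proof of Theorem 3.1.** Write $q=m/n$. Let $\mathcal D$ consist of $n$ copies of $f_0$, and let $\mathcal D'$ replace one of them by $f_1$. The output laws are $P_\emptyset$ and $\mathbb E_HP_H$, where $H$ contains each step independently with probability $q$. Fix a large universal constant $C_1$.

*Case 1: $\chi\ge C_1(1+\mu)$.* Let $k$ attain the maximum in (1). In the projected setting, apply Lemma 3.2. In the free setting, apply Lemma 3.4 if $\tilde\tau\le c_1^2/(4\beta)$. Otherwise $\bar\tau\le4\tilde\tau/c_1^2$, and Lemma 3.2 applies. In every case, step $k$ is $y$-exposed with $y=c\chi\ge2\pi\mu+2$.

By Lemma 3.1, Markov's inequality and independence, with probability at least $q/2$ we have
$$k\in H\qquad\text{and}\qquad\sum_{j\in H\setminus\{k\}}M_j\le2\pi\mu.$$
For such $H$, pass from $\{k\}$ to $H$ one step at a time. Proposition 2.1(b) gives $P_H(E^c)\le e^{-(y-2\pi\mu)^2/2}\le e^{-2}$. Privacy now implies $0.4q\le e^{\epsilon-y^2/2}+\delta$, which proves the claim.

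*Case 2: $\chi<C_1(1+\mu)$.* If $\mu\le1$, the claimed lower bound is negative for small $c$. So assume $\mu>1$, whence $\chi\le2C_1\mu$.

Take $\mathcal C=\mathbb R^d$ and $f_0=0$, and let $f_1$ be $-L$ times the first coordinate. That coordinate of the output is $\mathcal N(0,2\sigma^2T)$ on $\mathcal D$. On $\mathcal D'$ it is shifted by the independent variable $R=\sum_{k\in H}r_k$. By (2) and $w_0\le1/e$,
$$\mathbb ER\ge\frac{\mu\sigma}{2\sqrt\lambda},\qquad\max_kr_k\le\frac{\chi\sigma}{\sqrt\lambda}\le4C_1\mathbb ER .$$
Thus $\mathbb ER^2\le(1+4C_1)(\mathbb ER)^2$.

By the Paley–Zygmund inequality, the first coordinate is at least $\mathbb ER/2$ with probability at least $1/(8+32C_1)$ on $\mathcal D'$. On $\mathcal D$ this probability is at most $e^{-\mu^2/64}$. The claim follows for small enough $c$. ∎

**Proof of Proposition 3.1.** Use the linear example of Case 2. The law on $\mathcal D'$ is at least $q^KP_{\{1,\dots,K\}}$. Therefore
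$$\varepsilon\ge\frac{\alpha(\sum_kr_k)^2}{4\sigma^2T}-\frac\alpha{\alpha-1}K\log\frac1q .$$
Conclude with (2), $T\le1/\lambda$ and $(1-1/e)^2/4\ge1/11$. ∎

## C. (Proofs) A matching privacy guarantee for noisy stochastic gradient descent

**Proof of Lemma 4.1.** Let $u_j=2^ju$, and let $J$ be the largest index with $u_J\le1/(8\lambda)$. Then $J+2\le\log_2\frac1{\lambda u}\le\min\{2\Gamma,e^\Gamma\}$. Define
$$V_j=\frac{X(t)-X(t-u_j)}{u_j},\qquad g=\frac{\nabla h(X(t))}L,\qquad g'=\frac{\nabla h(X(t-u))}L .$$
For $j<J$ we have $V_j-V_{j+1}=D_j/(2u_j)$, where
$$D_j=X(t)-2X(t-u_j)+X(t-2u_j).$$

Let $\tilde{\mathbb P}$ be the Girsanov measure that removes the drift on $[t-2u_j,t]$. By (3), and by (4) with $\alpha=2$, we have $\tilde{\mathbb E}(d\mathbb P/d\tilde{\mathbb P})^2\le e^{2u_jL^2/\sigma^2}$.

Under $\tilde{\mathbb P}$, the vector $D_j$ is the difference of two independent, identically distributed Gaussian increments. It has law $\mathcal N(0,4\sigma^2u_jI_d)$ and is independent of the pair formed by their sum and $X(t-2u_j)$. It is therefore independent of $g$. Since $\|g\|\le1$, Cauchy–Schwarz gives
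$$\mathbb P\big[\langle g,D_j\rangle>2y\sigma\sqrt{u_j}\big]\le\exp\big(u_jL^2/\sigma^2-y^2/4\big).$$
Take $y=2L\sqrt{u_j}/\sigma+3\sqrt\Gamma$. Except with probability $e^{-2\Gamma}$,
$$\langle g,V_j-V_{j+1}\rangle\le2L+3\sigma\sqrt{\Gamma/u_j}.$$

Each of the next two bounds also fails with probability at most $e^{-2\Gamma}$:
$$\|V_J\|\le\sqrt2L+\sigma\sqrt{2/u_J}\,\big(\sqrt d+2\sqrt\Gamma\big),\qquad-\langle g',V_0\rangle\le\sqrt2L+2\sigma\sqrt{2\Gamma/u}.$$
The first follows from (3) and Gaussian concentration of the norm. The second uses that $g'$ is known at time $t-u$.

Sum these $J+2$ bounds, using $u_J\ge\max\{u,1/(16\lambda)\}$. With probability at least $1-e^{-\Gamma}$,
$$\langle g-g',V_0\rangle\le C\big(L\Gamma+\sigma\sqrt{\lambda d}+\sigma\sqrt{\Gamma/u}\big).$$
By co-coercivity, the squared gradient difference is at most $2\beta Lu\langle g-g',V_0\rangle$. ∎

**Proof of Lemma 4.2.** Let $X$ be the first run, and write $r=r_k$ and $v=\Phi_k'-\Phi_k$. Then $v=-\frac rL(\nabla h'-\nabla h)$, where $h(x)=w_{k-1}f(x/w_{k-1})$ and $h'$ is defined likewise from $f'$. Both functions satisfy the hypotheses of Lemma 4.1, and $\|v\|\le2r$.

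*The control.* Let $u_i=2^i\tau_k$, and let $I$ be the largest index with $u_I\le\tau_*/8$. Since $\tau_k\ge\eta_k/2$ and $\tau_*\le1/\lambda$, we have $I\le2\Gamma$. Put $v_i=v(X(-u_i))$ for $0\le i\le I$, and $v_{I+1}=0$. Note that $v_0=v(X_{k-1})$.

Define a continuous adapted path $S$, starting from $0$, by
$$\dot S=-\frac{2(v_i-v_{i+1})}{u_i}\quad\text{on }(-u_i,-u_i/2],\qquad0\le i\le I,$$
and $\dot S=0$ elsewhere. On the $i$-th interval it moves linearly from $-v_{i+1}$ to $-v_i$. Thus $\|S\|\le2r$ and $S(0)=-v_0$. Define
$$O_j=S(t_j)+\mathbf 1_{j\ge k}\,v_0,\qquad \Delta_j=\Phi_j'(X_{j-1})+O_{j-1}-\Phi_j'(X_{j-1}+O_{j-1}).$$
Use the control $a=\dot S$ before $t_0$, and $a=\dot S+\Delta_j/(t_j-t_{j-1})$ during step $j$. It is adapted, since $\Delta_j$ is known at time $t_{j-1}$.

The steered second run satisfies $Y_0=X_0+O_0$. If $Y_{j-1}=X_{j-1}+O_{j-1}$, then
$$Y_j=\Phi_j'(X_{j-1})+O_{j-1}+W(t_j)-W(t_{j-1})+S(t_j)-S(t_{j-1})=X_j+O_j .$$
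As $O_K=0$, the outputs coincide.

*Its energy.* From (1) and $\tau_k\ge\eta_kw_k^2$ we obtain
$$r\sqrt\beta\le\frac r{\sqrt{\tau_*}}\le\sigma\chi,\qquad\frac{r\sqrt\beta}{L\sqrt{\tau_k}}\le\frac1m.\tag{7}$$

The correction $\Delta_j$ vanishes unless $t_{j-1}>-u_I$. In that case $w_{j-1}^2\ge1/2$, and
$$\frac{\|\Delta_j\|}{t_j-t_{j-1}}\le\frac{\beta\|O_{j-1}\|}{w_jw_{j-1}}\le8\beta r .$$
These corrections have total energy at most $64\beta^2r^2u_I\le8\sigma^2\chi^2$.

The energy of $\dot S$ is $2\sum_{i\le I}\|v_i-v_{i+1}\|^2/u_i$. The term $i=I$ is at most $Cr^2/\tau_*$. For $i<I$, apply Lemma 4.1 to $h$ and $h'$ with $t=-u_i$, $u=u_i$ and parameter $3\Gamma$. Except with probability $2Ie^{-3\Gamma}\le e^{-\Gamma}$,
$$\sum_{i<I}\frac{\|v_i-v_{i+1}\|^2}{u_i}\le\frac{Cr^2\beta}L\Big[I\big(L\Gamma+\sigma\sqrt{\lambda d}\big)+\sigma\sqrt{\Gamma/\tau_k}\Big]\le C\Gamma^2\Big(\frac{r^2}{\tau_*}+\frac{\sigma r^2\beta}{L\sqrt{\tau_k}}\Big).$$
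By (7), the total energy is at most $C\sigma^2\Gamma^2(\chi^2+\chi/m)$. ∎

**Proof of Theorem 4.1.** Note that $\Lambda\ge\log(4K/\delta)$. Put $\Gamma=3\Lambda$ and $\bar M=C'\Gamma(\chi+\sqrt{\chi/m})$, with $C'$ a large universal constant.

If $\tau_k>\tau_*/8$, which always holds in the projected setting, then $M_k\le4\chi\le\bar M$. Otherwise Lemma 4.2 applies. Hence two runs that differ at step $k$ can always be steered at cost $(\min\{M_k,\bar M\},e^{-\Gamma})$.

Use the same batch indices on both datasets. Let $H$ be the set of steps that use the differing record, and put $\Sigma=\sum_{k\in H}\min\{M_k,\bar M\}$. Independence, Lemma 3.1 and the inequality $e^x\le1+2x$ on $[0,1]$ give $\mathbb Ee^{\Sigma/\bar M}\le e^{2\pi\mu/\bar M}$. Except with probability $e^{-\Lambda}\le\delta/4$, therefore,
$$\Sigma\le2\pi\mu+\Lambda\bar M\le\frac\epsilon{3\sqrt\Lambda}\le\frac{\sqrt\Lambda}3,$$
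provided the constant in the theorem is large enough.

Condition on batches with this property, and replace the record at the steps of $H$ one at a time. Apply Proposition 2.1(a) to each replacement with $y=\sqrt{6\Lambda}$. The logarithms of the multiplicative factors sum to at most $\Sigma^2/2+\Sigma\sqrt{6\Lambda}\le\epsilon$. The accumulated additive error is at most $2Ke^{\epsilon-3\Lambda}\le\delta/2$. Averaging over the batches finishes the proof. ∎

## D. (Proofs) Application: choosing the step sizes

**Proof of Corollary 5.1.** The sequence $r_k$ increases and $\tau_k$ decreases, so the maximum in (1) is attained at $k=K$. This gives
$$\chi=\min\Big\{\frac{\bar n}m\sqrt{\lambda\eta},\ \frac{\bar n}m\frac{\lambda\eta}{\sqrt{\lambda\tau_*}}\Big\}=\min\big\{\sqrt{\lambda\eta K_1},\ \lambda\eta K_2\big\},$$
where $K_1=(\bar n/m)^2$ and $K_2=\bar n/(m\sqrt{\lambda\tau_*})$, with $K_2=\infty$ if $\tau_*=0$. Since $L/(\sigma\sqrt{\lambda d})=\bar n/\sqrt d$, we have $K_*=\min\{K_1,K_2\}$. Both claims follow by comparing $x$ with $\sqrt x$ on either side of $1$. ∎

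**Proof of Corollary 5.2.** Here $r_{k-1}/r_k=1-\lambda\eta_{k-1}/2<1$. So $\chi$ is given by the preceding formula with $\eta=\eta_K$. For $K\ge8\kappa$ we have $1/K\le\lambda\eta_K\le2/K$, which gives both bounds. It also shows that $\lambda\sum_k\eta_k\ge1$, so Theorem 3.1 applies. ∎

**Proof of Corollary 5.3.** Since $\max\{\tau_k,\tau_*\}\le1/\lambda$, (2) gives
$$\chi\ge\frac{\sqrt\lambda}{\sigma K}\sum_kr_k=\frac{(1-w_0)\bar n}{mK}\ge\frac{\bar n}{2mK}.$$
If $\eta_k=s(K+1-k)$, then $\tau_k\ge w_k^2\sum_{j\ge k}\eta_j\ge w_k^2\eta_k^2/(2s)$. Hence $\chi\le L\sqrt{2s}/(m\sigma)$. The upper bound follows from $\sum_k\eta_k\ge sK^2/2$. ∎
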